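# A Two-stage Multiplier Method for Lipschitz Variational Inequalities That Are Monotone Only on the Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier methods for a variational inequality on $S=\{x\in X: Ax=b\}$ evaluate the mapping $f$ outside $S$, and their usual theory requires monotonicity there. We remove this requirement. Assume that $f$ is $L$-Lipschitz on $X$ and monotone on $S$, that a solution exists, and that the constraints satisfy a linear error bound with known condition number $\kappa$. For every closed convex $X$, a deterministic method reaches KKT residual $\varepsilon$ with $O(LD/\varepsilon)$ values of $f$ and $O(\kappa (LD/\varepsilon)\log(LD/\varepsilon))$ simple projections and matrix–vector products. Here $D$ is a weighted initial distance to a KKT point. Conic constraints are also allowed. In sufficiently high dimension, every deterministic method needs order $LD/\varepsilon$ values and order $\kappa LD/\varepsilon$ products, even if the multiplier is zero. Thus the number of values is optimal, and the number of products is optimal up to one logarithm.

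**AMS Subject Classification:** 90C33, 90C25, 65K15, 90C60

## 1 Introduction

The variational inequality VI$(f,S)$ asks for $x^*\in S$ with
$$(x-x^*)^\top f(x^*)\ge0\qquad\forall x\in S. \tag{1}$$
We consider feasible sets of the form
$$S=\{x\in X: Ax-b\in Y^+\}, \tag{2}$$
where $X\subseteq R^n$ is closed and convex, $Y\subseteq R^m$ is a closed convex cone, and $Y^+$ is its dual cone. The choices $Y=R^m$ and $Y=-R^m_+$ give $Ax=b$ and $Ax\le b$. Projections onto $X$ and $Y$ are available, but projections onto $S$ are not.

Introducing a multiplier $y$ leads to the KKT inclusion
$$0\in T(u):=F(u)+N_\Omega(u),\qquad u=\begin{pmatrix}x\\y\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\quad\Omega=X\times Y, \tag{3}$$
where $N_\Omega$ is the normal cone. Multiplier and alternating direction methods [2,3] work with (3). So does the two-stage descent method of Sun and Liu [1], which replaces their subproblems by projections and values of $f$. When $F$ is monotone and Lipschitz, anchored methods reach residual $\varepsilon$ in $O(1/\varepsilon)$ steps [4,5]. Separate counts for different oracles are obtained in [6,7], and optimal KKT bounds for linearly constrained convex programs in [8].

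The passage from (1) to (3) changes the meaning of monotonicity. Problem (1) is monotone when $f$ is monotone on $S$, whereas $F$ is monotone only when $f$ is monotone on all of $X$. In a stable population game, monotonicity is required only among states that meet the demand [9]. If $Ax=0$ expresses consensus among agents, monotonicity on $S$ concerns only the sum of their mappings. Nash equilibrium seeking with partial information is a case where the individual mappings are generally not monotone [10].

There are two standard responses.

- One can restore monotonicity by adding $\rho A^\top(Ax-b)$, as in Rockafellar's elicitation [11]; see [12] for recent work under semimonotonicity assumptions. For a mapping that is merely monotone on $S$, no finite $\rho$ need suffice. Section 4 shows that the method of [1] and the proximal method of multipliers can then fail for any fixed penalty and scaling.
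- One can compute projections onto $S$ by an inner loop. For $X=R^n$ and equality constraints this loop converges linearly, which is the basis of multi-consensus methods [13]. For general $X$, the fast dual gradient method guarantees only distance $O(1/k)$ after $k$ steps [14]. Repeating it $O(1/\varepsilon)$ times to accuracy $\varepsilon$ gives a bound of order $\varepsilon^{-2}$.

We show that the exponent one can be kept for every closed convex $X$, provided $f$ is Lipschitz on $X$ and the constraints have a linear error bound with condition number $\kappa$. Theorem 3.1 gives residual $O(LD/N)$ from $O(N)$ values of $f$ and $O(\kappa N\log N)$ projections and products. No feasible point and no bound on the solution is needed. Theorem 4.1 shows that, for deterministic methods in high dimension, the numbers of values and products cannot be reduced, except possibly for the logarithm. To our knowledge, no bound with exponent one was previously available under these assumptions.

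The main idea is as follows. The failure of monotonicity is proportional to the infeasibility, which in turn is bounded by the speed of the multiplier. We control this speed by a second stage that pulls the iterate toward averages of its past, one for each dyadic time scale. Lemma 3.3 shows that this damping is strong enough to close the circle of estimates.

Several tools are borrowed. The first stage is a hybrid proximal extragradient step [15], computed by the primal–dual map of [16,17] and Halpern's iteration [18]. The outer loop is recursive regularization [19,20]. Geometrically spaced filters are a standard way to produce fractional damping [21]. The proof of Lemma 3.3 uses a multiplier of Zames–Falb type [22], with a cutoff as in Caccioppoli's inequality. The lower bound adapts the path construction of [23] and the resisting rotations of [24].

Section 2 gives the assumptions and two auxiliary lemmas. Section 3 presents the method and its complexity. Section 4 contains the counterexample and the lower bound.

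## 2 Preliminaries

The norm $\|\cdot\|$ is Euclidean, $P_G$ is the projection onto a closed convex set $G$, and $d(x)=\operatorname{dist}(x,S)$. If $v\in T(u)$, then $u=P_\Omega[u-F(u)+v]$. Hence $\|v\|$ bounds the projection residual $\|u-P_\Omega[u-F(u)]\|$ used in [1].

**Definition 2.1.** The mapping $f$ is monotone on $S$ if $(f(x)-f(x'))^\top(x-x')\ge0$ for all $x,x'\in S$.

We make the following assumptions.

**(A1)** $f$ is $L$-Lipschitz on $X$, with $L>0$, and monotone on $S$.

**(A2)** The solution set $\Omega^*$ of (3) is nonempty.

**(A3)** For some $H>0$ and $\zeta\ge0$,
$$d(x)\le H\operatorname{dist}(Ax-b,Y^+)+\zeta\qquad\forall x\in X.$$

The method is given $L$, $H$ and a number $\kappa\ge\max\{1,H\|A\|\}$.

The main case is the linear error bound, $\zeta=0$. It holds if $X$ and $Y$ are polyhedral [25], or if $X$ is bounded and $b\in\operatorname{int}(AX-Y^+)$ [26]. For any bounded $X$ and any $\zeta>0$, compactness provides a suitable $H$.

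When $\zeta=0$, (A2) follows from solvability of (1). Indeed, a solution $x^*$ minimizes $f(x^*)^\top x+H\|f(x^*)\|\operatorname{dist}(Ax-b,Y^+)$ over $X$. The optimality condition supplies a multiplier with $\|y^*\|\le H\|f(x^*)\|$.

**Lemma 2.1** (Lieder [18]). Let $\mathcal R$ be a nonexpansive mapping of a Hilbert space with a fixed point $w^*$, and let $w^{i+1}=\frac1{i+2}w^0+\frac{i+1}{i+2}\mathcal R(w^i)$. Then $\|w^i-\mathcal R(w^i)\|\le 2\|w^0-w^*\|/(i+1)$.

We next define the averaging weights. Let $K$ be a power of two and $\Lambda=1+\log_2K$. For $0\le i<\Lambda$ put
$$t_i=2^{-i},\qquad \pi_i=\frac1\Lambda+\sqrt{t_i},\qquad \alpha_i=\frac{t_i\pi_i}{\sum_jt_j\pi_j},\qquad\beta_i=\frac{t_i}{\pi_i}. \tag{4}$$
For $l\ge1$, with $0^0=1$, put
$$c_l=\sum_i\alpha_it_i(1-t_i)^{l-1},\qquad \nu_l=\sum_i\beta_it_i(1-t_i)^{l-1}.$$
Since $1\le\sum_it_i\pi_i\le4$ and $\sum_i\pi_i\le5$,
$$\sum_lc_l=1,\qquad\sum_l l\,c_l\le5. \tag{5}$$
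For a bounded sequence $\phi=(\phi^k)_{k\in\mathbb Z}$ of vectors or scalars, define
$$(\nabla\phi)^k=\phi^k-\phi^{k-1},\qquad (Z\phi)^k=\phi^k-\sum_lc_l\phi^{k-l},\qquad (M\phi)^k=\sum_l\nu_l(2\phi^k-\phi^{k-l}-\phi^{k+l}).$$
We write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the $\ell_2$ norm and inner product of sequences.

**Lemma 2.2.** Every square-summable $\phi$ satisfies
$$\|Z\phi\|_2\le5\|\nabla\phi\|_2,\qquad\|M\phi\|_2\le14\|\phi\|_2,\qquad\|M\phi\|_2\le16\Lambda\|\nabla\phi\|_2, \tag{6}$$
$$\langle Z\phi,M\phi\rangle\ge\frac1{128}\left(\|\nabla\phi\|_2^2-K^{-2}\|\phi\|_2^2\right). \tag{7}$$

*Proof.* The first inequality follows from (5). For the others we use Parseval's identity. At frequency $\vartheta$, the symbol of $\nabla$ has modulus $s=2|\sin(\vartheta/2)|$. Summing a geometric series gives
$$\Phi_i:=\sum_lt_i(1-t_i)^{l-1}(1-\cos l\vartheta)=\frac{(1-t_i/2)s^2}{t_i^2+(1-t_i)s^2}.$$
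Thus $0\le\Phi_i\le2\min\{1,s^2/t_i^2\}$, and $\Phi_i\ge1/4$ if $t_i\le s$. The symbols of $M$ and $Z$ satisfy $\widehat M=2\sum_i\beta_i\Phi_i$ and $\operatorname{Re}\widehat Z=\sum_i\alpha_i\Phi_i$.

From $\beta_i\le\sqrt{t_i}$ we get $\widehat M\le14$. From $\beta_i\le\Lambda t_i$ we get
$$\widehat M\le4\Lambda\Big(\sum_{t_i\le s}t_i+\sum_{t_i>s}s^2/t_i\Big)\le16\Lambda s.$$
If $s\ge1/K$, choose $i$ with $s/2\le t_i\le s$. Then $\widehat M\operatorname{Re}\widehat Z\ge\alpha_i\beta_i/8\ge t_i^2/32\ge s^2/128$. For smaller $s$ the product is nonnegative. This proves (7). ∎

## 3 Main results

The method involves three absolute constants: $\sigma\in(0,1/2]$, $\delta\in(0,1/4]$, and a power of two $\Gamma\ge8$. They are fixed in Lemmas 3.3 and 3.4. The letter $C$ denotes absolute constants, which in those two proofs do not depend on $\sigma,\delta,\Gamma$.

Given $N=2^J$ with $J\ge1$, put
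$$\eta=\frac{\delta}{\Gamma\,(1+\log_2(\Gamma N))},\qquad \ell=\frac\kappa\eta .$$
Note that $\eta\le1/32$. We rescale the problem by
$$f\leftarrow\frac{\sigma}{4L}f,\qquad(A,b)\leftarrow\frac H\eta(A,b),\qquad y\leftarrow\frac{\sigma\eta}{4LH}y. \tag{8}$$
This leaves $S$ unchanged and maps KKT points to KKT points. The lemmas below refer to the scaled problem, in which $f$ is $\sigma/4$-Lipschitz and $\|A\|\le\ell$. For $\mu\ge0$ and $a\in R^{n+m}$, write
$$T_{\mu,a}(u)=T(u)+\mu(u-a).$$

**Lemma 3.1.** If $w\in T(u)$ and $w'\in T(u')$, then
$$d(x)\le\eta\|w\|+\zeta, \tag{9}$$
$$(w-w')^\top(u-u')\ge-2\big(d(x)+d(x')\big)\|u-u'\|. \tag{10}$$
For $\mu>0$, the operator $T_{\mu,a}$ has a zero, and every zero $\hat u$ satisfies
$$\|\hat u-a\|\le2\|a-u^*\|+12\zeta/\mu\qquad\forall u^*\in\Omega^*. \tag{11}$$

*Proof.* Since $N_Y(y)\subseteq-Y^+$, we have $\operatorname{dist}(Ax-b,Y^+)\le\|w\|$. This gives (9).

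The operator $u\mapsto T(u)-(f(x),0)$ is monotone, so the left side of (10) is at least $(f(x)-f(x'))^\top(x-x')$. Write $[\,\cdot\,]$ for the value at $x$ minus the value at $x'$. Then
$$[f(x)]^\top[x]=[f(P_Sx)]^\top[P_Sx]+[x-P_Sx]^\top[f(P_Sx)]+[f(x)-f(P_Sx)]^\top[x]. \tag{12}$$
The first term is nonnegative. Each of the others has absolute value at most $(d(x)+d(x'))\|x-x'\|$. This proves (10).

Let $\hat u$ be a zero, $r=\|\hat u-a\|$ and $r_0=\|a-u^*\|$. Apply (9) and (10) to $-\mu(\hat u-a)\in T(\hat u)$ and $0\in T(u^*)$:
$$\mu(r^2-rr_0)\le2(\eta\mu r+\zeta)(r+r_0).$$
If $r>2r_0$, this yields $\mu r/2\le3(\eta\mu r+\zeta)$, so $r\le12\zeta/\mu$. Thus (11) holds.

For existence, consider the variational inequality for the continuous mapping $F(u)+\mu(u-a)$ on the intersection of $\Omega$ with a ball centered at $u^*$. It has a solution $u$ by Brouwer's theorem. Then $0\in T_{\mu,a}(u)+\lambda(u-u^*)$, where $\lambda\ge0$ vanishes if $u$ is inside the ball. So $u$ is a zero of $T_{\mu+\lambda,a'}$ for some $a'$ between $a$ and $u^*$. By (11), $u$ is bounded independently of the radius. For a large radius, $\lambda=0$. ∎

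The next lemma provides the first stage.

**Lemma 3.2.** Given $p,a\in R^{n+m}$ and $\mu\ge0$, one can compute a pair $(u,v)$ with
$$v\in T_{\mu,a}(u),\qquad\|u+v-p\|\le\sigma\|v\|, \tag{13}$$
using two values of $f$ at points of $X$, and $O(\ell/\sigma)$ projections onto $X,Y$ and products with $A,A^\top$.

*Proof.* Write $p=(p_1,p_2)$, and put $g=f(P_Xp_1)$ and $q=p+\mu a-(g,-b)$. The operator
$$G(u)=(1+\mu)u+(-A^\top y,Ax)-q+N_\Omega(u)$$
is maximal monotone and 1-strongly monotone. Let $u^\circ$ be its zero. Define $\mathcal R(x,y)=(x^+,y^+)$ by
$$x^+=P_X\Big[\frac{2\ell x+A^\top y+q_1}{2\ell+1+\mu}\Big],\qquad y^+=P_Y\Big[\frac{2\ell y-A(2x^+-x)+q_2}{2\ell+1+\mu}\Big].$$
These formulas say that
$$W(w-\mathcal R(w))\in G(\mathcal R(w)),\qquad W=\begin{pmatrix}2\ell I&A^\top\\A&2\ell I\end{pmatrix}.$$
The eigenvalues of $W$ lie in $[\ell,3\ell]$. By monotonicity of $G$, the map $\mathcal R$ is nonexpansive in the $W$-norm and fixes $u^\circ$.

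Take $i=\lceil48\ell/\sigma\rceil$ steps of the iteration in Lemma 2.1 from $w^0=p$. Set $u=\mathcal R(w^i)$ and $e_0=W(w^i-u)\in G(u)$. Then
$$\|e_0\|\le\frac{6\ell}{i+1}\|p-u^\circ\|\le\frac\sigma8\big(\|p-u\|+\|e_0\|\big),$$
because $\|u-u^\circ\|\le\|e_0\|$. Hence $\|e_0\|\le\frac\sigma4\|p-u\|$.

The vector $v=e_0+p-u+(f(x)-g,0)$ belongs to $T_{\mu,a}(u)$, and $\|f(x)-g\|\le\frac\sigma4\|p-u\|$. So $e=u+v-p$ satisfies $\|e\|\le\frac\sigma2\|p-u\|\le\frac\sigma2(\|v\|+\|e\|)$, which gives (13). ∎

**Algorithm 3.1.** Two-stage multiplier method.

**Step 0.** Choose $N=2^J\ge2$ and $u^0$. Apply the scaling (8). Set $\tilde u^0=a^0=u^0$ and $j=0$.

**Step 1.** Set $\mu_j=2^j/N$ and $K=\Gamma/\mu_j$, and form the weights (4). Set $z^0=\tilde u^j$ and $s_i=0$ for $0\le i<\Lambda$. Set $p^1=z^0$.

**Step 2.** For $k=1,\dots,K$, perform the following two stages.

*First stage.* Compute $(u^k,v^k)$ by Lemma 3.2 for $p^k$ and $T_{\mu_j,a^j}$, and put $z^k=p^k-v^k$.

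*Second stage.* Put
$$s_i\leftarrow(1-t_i)s_i+t_i\,k(z^k-z^0)\quad(0\le i<\Lambda),\qquad p^{k+1}=z^0+\frac1{k+1}\sum_i\alpha_is_i.$$

**Step 3.** Put
$$\tilde u^{j+1}=\frac2{K(K+1)}\sum_{k=1}^Kk\,u^k,\qquad a^{j+1}=\frac{a^j+\tilde u^{j+1}}2.$$
Increase $j$ by one. If $j<J$, go to Step 1.

**Step 4.** Compute $(u,v)$ by Lemma 3.2 for $p=\tilde u^J$ and $\mu=0$. Undo the scaling and return this pair.

**Remark 3.1.** The second stage stores $O(\log N)$ vectors. It produces
$$p^k=z^0+\sum_{l<k}c_l\frac{k-l}k\,(z^{k-l}-z^0), \tag{14}$$
which is a convex combination of $z^0,\dots,z^{k-1}$.

We first study one pass through Steps 1–3. Write $\mu=\mu_j$ and $a=a^j$, and fix a zero $\hat u=(\hat x,\hat y)$ of $T_{\mu,a}$. For the analysis only, continue Step 2 up to $k=2K$ and set $z^k=z^0$ for $k<0$. Put
$$\bar z^k=z^k-\hat u,\qquad\bar u^k=u^k-\hat u,\qquad e^k=u^k-z^k,\qquad d_k=d(x^k).$$
By (13), $\|e^k\|\le\sigma\|v^k\|$. The following lemma bounds the speed by the infeasibility.

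**Lemma 3.3.** There is an absolute $\sigma\in(0,1/2]$ with the following property. Let $\tau$ be an integer, let $1\le\omega\le\frac12\min\{\tau,2K-\tau\}$, and put $h_k=\max\{0,1-|k-\tau|/\omega\}$. If $\|\bar z^k\|\le R$ for all $k<\tau+\omega$, then
$$\|hv\|_2\le C\Lambda\Big(\frac R{\sqrt\omega}+\|hd\|_2\Big), \tag{15}$$
where products of sequences are taken termwise.

*Proof.* We have $\|h\|_2^2\le3\omega$ and $\|\nabla h\|_2^2\le2/\omega$. Also $k>\omega$ whenever $h_k>0$. By Remark 3.1, $\|v^k\|\le2R$ and $\|\bar u^k\|\le2R$ for $1\le k<\tau+\omega$. Set
$$\varrho=\Lambda R/\sqrt\omega,\qquad E=\|\nabla(h\bar z)\|_2+\varrho .$$

By (14),
$$v^k=-(Z\bar z)^k-\sum_{l<k}c_l\frac lk(z^{k-l}-z^0).$$
Multiplying by $h_k$ gives $hv=-Z(h\bar z)+\chi$, where
$$\chi^k=\sum_lc_l(h_k-h_{k-l})\bar z^{k-l}-h_k\sum_{l<k}c_l\frac lk(z^{k-l}-z^0).$$
Only points $z^{k-l}$ with $k-l<\tau+\omega$ contribute. By (5),
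$$\|\chi\|_2\le5R\|\nabla h\|_2+10R\|h\|_2/\omega\le CR/\sqrt\omega.$$
Together with (6) and $\bar u=\bar z+e$, this yields
$$\|hv\|_2\le CE,\qquad\|\nabla(h\bar u)\|_2\le CE. \tag{16}$$

Consider the symmetric bilinear form
$$\mathcal E(\phi,\psi)=\sum_k\sum_{l\ge1}\nu_lh_kh_{k-l}\,(\phi^k-\phi^{k-l})^\top(\psi^k-\psi^{k-l}).$$
Collecting the terms that contain $\phi^k$ shows that
$$\mathcal E(\phi,\psi)=\langle h\phi,M(h\psi)\rangle-\langle h\phi,(Mh)\psi\rangle. \tag{17}$$
We bound $\mathcal E(v,\bar u)$ from both sides.

*Upper bound.* By (17),
$$\mathcal E(v,\bar u)=-\langle Z(h\bar z),M(h\bar z)\rangle+\langle\chi,M(h\bar z)\rangle+\langle hv,M(he)\rangle-\langle hv,(Mh)\bar u\rangle.$$
Since $\|h\bar z\|_2/K\le\varrho$, (7) bounds the first term by $-((E-\varrho)^2-\varrho^2)/128$. By (6) and (16), the second and fourth terms are at most $C\varrho E$. The third is at most $14\sigma\|hv\|_2^2\le C\sigma E^2$. Fix $\sigma$ so that this last bound is at most $E^2/256$. Then
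$$\mathcal E(v,\bar u)\le-E^2/256+C\varrho E. \tag{18}$$

*Lower bound.* The weights in $\mathcal E$ are nonnegative, and $u\mapsto T_{\mu,a}(u)-(f(x),0)$ is monotone. Hence (12) and monotonicity on $S$ give
$$\mathcal E(v,\bar u)\ge\mathcal E\big(x-P_Sx,\,f(P_Sx)\big)+\mathcal E\big(f(x)-f(P_Sx),\,x\big).$$
In both terms the first argument $\phi$ satisfies $\|\phi^k\|\le d_k$. Adding a constant to the second argument does not change the form, so we may take it to be $\psi^k=f(P_Sx^k)-f(P_S\hat x)$ or $\psi^k=x^k-\hat x$. In both cases
$$\|\psi^k\|\le2R,\qquad\|\psi^k-\psi^{k-1}\|\le\|\bar u^k-\bar u^{k-1}\|$$
at all relevant indices. Applying the product rule to $h\psi$ and to $h\bar u$, we obtain
$$\|\nabla(h\psi)\|_2\le\|\nabla(h\bar u)\|_2+4R\|\nabla h\|_2\le CE.$$
Now (17) and (6) give
$$|\mathcal E(\phi,\psi)|\le16\Lambda\|hd\|_2\big(\|\nabla(h\psi)\|_2+2R\|\nabla h\|_2\big)\le C\Lambda\|hd\|_2E.$$
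Comparison with (18) yields $E\le C(\varrho+\Lambda\|hd\|_2)$, and (15) follows from (16). ∎

**Lemma 3.4.** There are absolute constants $\delta$ and $\Gamma$ such that, for every $\xi\ge\mu\|\hat u-a\|+\zeta/\eta$,
$$\|\tilde u^{j+1}-\hat u\|\le\tfrac16\big(\|\tilde u^j-\hat u\|+\eta K\xi\big). \tag{19}$$

*Proof.* Put $D_0=\|\bar z^0\|$ and $\hat d=d(\hat x)$. Note that $\mu K=\Gamma$ and $\eta\Lambda\Gamma\le\delta$. We have $v^k-\mu(u^k-a)\in T(u^k)$ and $-\mu(\hat u-a)\in T(\hat u)$. By (9),
$$d_k\le\eta\big(\|v^k\|+\mu\|\bar u^k\|+\xi\big),\qquad\hat d\le\eta\xi. \tag{20}$$

*A descent inequality.* Let $\theta_k=4(d_k+\hat d)\|\bar u^k\|$. By (10), $2(v^k)^\top\bar u^k\ge2\mu\|\bar u^k\|^2-\theta_k$. Since $\sigma\le1/2$,
$$\|p^k-\hat u\|^2=\|\bar z^k\|^2+2(v^k)^\top(\bar u^k-e^k)+\|v^k\|^2\ge\|\bar z^k\|^2+2\mu\|\bar u^k\|^2-\theta_k.$$
Put $V_k=k(\|\bar z^k\|^2-D_0^2)$. Convexity and (14) give
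$$V_k+2\mu k\|\bar u^k\|^2\le\sum_{l<k}c_lV_{k-l}+k\theta_k. \tag{21}$$
By induction,
$$V_k\le\sum_{i\le k}i\theta_i. \tag{22}$$

*A bound on the errors.* Define
$$\Theta^2=\max_{0\le k<2K}\Big(1-\frac k{2K}\Big)\|\bar z^k\|^2,\qquad\Psi=\Theta(\delta\Theta+\eta K\xi).$$
For an integer $1\le\tau<2K$, take $\omega=\frac12\min\{\tau,2K-\tau\}$ and $R^2=4K\Theta^2/(2K-\tau)$. Then $\|\bar z^k\|\le R$ for $k<\tau+\omega$. If $\omega\ge1$, (15) and (20) give
$$\|hd\|_2\le C\delta\|hd\|_2+C(\delta R+\eta K\xi)/\sqrt\omega .$$
For small $\delta$ the first term on the right can be absorbed. The Cauchy–Schwarz inequality then gives
$$\sum_{|k-\tau|\le\omega/2}(d_k+\hat d)\le C(\delta R+\eta K\xi).$$
If $\omega=1/2$, this sum has one term, and the same bound follows from (20) and $\|v^\tau\|,\|\bar u^\tau\|\le2R$. In either case,
$$\sum_{|k-\tau|\le\omega/2}\theta_k\le C\Psi\frac K{2K-\tau}.$$

Let $I_r=\{k:2^r\le k<2^{r+1},\ k\le K\}$. Each of $I_r$ and $2K-I_r$ is covered by at most four such windows centered in it. Therefore
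$$\sum_{k\in I_r}\theta_k\le C\Psi,\qquad\sum_{k\in2K-I_r}\theta_k\le C\Psi K2^{-r}.$$
Summing two geometric series, we find
$$\sum_{i\le k}i\theta_i\le Ck\Psi\frac K{2K-k}\qquad(1\le k<2K). \tag{23}$$
By (22) and (23), $\Theta^2\le D_0^2+C\Psi$. Fix $\delta$ small enough to absorb the term $C\delta\Theta^2$ as well. Then
$$\Theta\le C(D_0+\eta K\xi),\qquad\Psi\le C(D_0+\eta K\xi)^2.$$

*Contraction.* Sum (21) over $k\le K$. Using $V_k\ge-KD_0^2$, (5) and (23), we get
$$2\mu\sum_{k\le K}k\|\bar u^k\|^2\le\sum_{k\le K}k\theta_k-\sum_{k\le K}V_k\sum_{l>K-k}c_l\le CK(D_0+\eta K\xi)^2.$$
By Jensen's inequality, $\|\tilde u^{j+1}-\hat u\|^2\le C(D_0+\eta K\xi)^2/\Gamma$. Any power of two $\Gamma\ge\max\{8,36C\}$ gives (19). ∎

We can now prove the main theorem, which is stated in the original variables.

**Theorem 3.1.** Assume (A1)–(A3). Let $u^*\in\Omega^*$ and
$$D=\|x^0-x^*\|+\frac{\|y^0-y^*\|}{LH}.$$
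Algorithm 3.1 returns $u\in\Omega$ and $v=(v_1,v_2)\in T(u)$ such that
$$\|v_1\|+LH\|v_2\|\le CL\Big(\frac DN+\zeta\log N\Big). \tag{24}$$
It uses at most $CN$ values of $f$, all at points of $X$, and at most $C\kappa N\log N$ projections onto $X,Y$ and products with $A,A^\top$.

*Proof.* Lemma 3.2 is called at most $2\Gamma N$ times, and $\ell\le C\kappa\log N$. This gives the counts.

For (24) we work in the scaled variables, where $\|u^0-u^*\|\le D$. For $0\le j\le J$, let $\mu_j=2^j/N$ and choose a zero $\hat u^j$ of $T_{\mu_j,a^j}$. Put
$$w^j=-\mu_j(\hat u^j-a^j)\in T(\hat u^j),\qquad\epsilon_j=\mu_j\|\tilde u^j-\hat u^j\|,\qquad\xi=\max_j\|w^j\|+\zeta/\eta.$$
By (9), $d(\hat x^j)\le\eta\xi$. By (11),
$$\|w^0\|=\epsilon_0\le2D/N+12\zeta.$$

For $j<J$, let $g^j=\tilde u^{j+1}-\hat u^j$ and $\Delta^j=\hat u^{j+1}-\hat u^j$. The update of $a^j$ gives
$$w^{j+1}-w^j=-\mu_j(2\Delta^j-g^j).$$
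Inserting this in (10), we obtain
$$\|\Delta^j\|\le\|g^j\|/2+2\eta\xi/\mu_j. \tag{25}$$
Lemma 3.4 gives $\mu_j\|g^j\|\le(\epsilon_j+\Gamma\eta\xi)/6$. Since $\epsilon_{j+1}=2\mu_j\|g^j-\Delta^j\|$ and $\Gamma\ge8$,
$$\max\{\epsilon_{j+1},\|w^{j+1}-w^j\|\}\le3\mu_j\|g^j\|+4\eta\xi\le\epsilon_j/2+\Gamma\eta\xi.$$
It follows that $\epsilon_j\le2^{-j}\epsilon_0+2\Gamma\eta\xi\le2\xi$. Summing the increments of $w^j$,
$$\xi\le2\epsilon_0+2J\Gamma\eta\xi+\zeta/\eta.$$
As $J\Gamma\eta\le1/4$,
$$\xi\le C(D/N+\zeta/\eta). \tag{26}$$

In Step 4, $\|p-\hat u^J\|=\epsilon_J\le2\xi$. By (13),
$$\|u-\hat u^J\|\le2\xi+2\|v\|,\qquad v^\top(u-\hat u^J)\le2\xi\|v\|-\|v\|^2/2.$$
On the other hand, (9) and (10) give
$$v^\top(u-\hat u^J)\ge-\big(\xi+4\eta\xi+2\eta\|v\|\big)\big(2\xi+2\|v\|\big).$$
Since $\eta\le1/32$, we conclude that $\|v\|^2\le C\xi(\xi+\|v\|)$, so $\|v\|\le C\xi$.

Undoing (8) multiplies $v_1$ by $4L/\sigma$ and $v_2$ by $\eta/H$. Thus (26) yields (24). ∎

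The output also solves the original problem (1) approximately.

**Corollary 3.1.** Assume (A1)–(A3) with $\zeta=0$, and let $y^0=0$. Then $\|x-x^*\|\le CD$, $d(x)\le CD/N$, and
$$f(x)^\top(x-x')\le\frac{CLD\,(D+\|x'-x^*\|)}N\qquad\forall x'\in S.$$
In particular, the outputs $x$ are bounded as $N\to\infty$, and all their cluster points solve VI$(f,S)$.

*Proof.* We again use the scaled variables. By (25), $\|\Delta^j\|\le C\xi/\mu_j$. Summing and using (26) gives $\|u-u^*\|\le D+CN\xi\le CD$, and hence $\|y\|\le CD$. The bound on $d(x)$ follows from (9).

For $x'\in S$ we have $y^\top(Ax'-b)\ge0$. Also $y^\top(Ax-b)=y^\top v_2$, because $Y$ is a cone. Therefore
$$f(x)^\top(x-x')\le v_1^\top(x-x')+y^\top v_2.$$
Now use $\|v\|\le CD/N$ and undo the scaling. ∎

**Remark 3.2.** Suppose that (A1) and (A2) hold, but only the Hölder bound $d(x)\le c\operatorname{dist}(Ax-b,Y^+)^\gamma$ is available on $X$, with $0<\gamma<1$. Then (A3) holds for every $\zeta>0$ with $H=c^{1/\gamma}\zeta^{1-1/\gamma}$. For a fixed problem, Theorem 3.1 gives residual $\varepsilon$ with $O(1/\varepsilon)$ values of $f$ and, up to logarithms, $O(\varepsilon^{-1/\gamma})$ projections and products. We do not claim that this exponent is optimal.

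## 4 Test problems

The two families below are treated analytically. The first shows that the classical methods do not cover (A1).

For $X=R^n$ and $Y=R^m$, the two stages of the method in [1] combine into
$$u^{k+1}=u^k-\lambda_kF\big(u^k-\beta_kF(u^k)\big),\qquad\lambda_k\ge0,\quad0<\beta_k\le\bar\beta, \tag{27}$$
where $\bar\beta$ depends only on its parameters [1, Remark 3.2]. The proximal method of multipliers with bounded steps is
$$u^{k+1}+\beta_kF(u^{k+1})=u^k,\qquad0<\beta_k\le\bar\beta. \tag{28}$$

**Proposition 4.1.** Fix a scaling $a>0$, a penalty $\rho\ge0$ and $\bar\beta>0$. Let $X=R^3$, $Y=R$, $A=(0,0,a)$, $b=0$ and
$$f(x)=(tx_2+x_3,\ -tx_1,\ x_2+\rho x_3).$$
Then (A1)–(A3) hold with $\zeta=0$. For all sufficiently small $t>0$ and all $u^0$ outside a proper subspace, every sequence satisfying (27) or (28) has $\inf_k\|F(u^k)\|>0$.

*Proof.* The mapping $f$ is linear and $x^\top f(x)=0$ on $S=\{x_3=0\}$, so the assumptions hold. We have $F(u)=Qu$, where
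$$\det(sI+Q)=(s^2+t^2)(s^2+\rho s+a^2)-ts.$$
In particular $Q$ is invertible. Put $s=tz$ and divide by $t^2$. As $t\to0$, the polynomial tends to $a^2z^2-z+a^2$, whose roots have positive real parts. By Rouché's theorem, for small $t$ there is a root $s$ with $\operatorname{Re}s>\bar\beta|s|^2$.

Let $\phi$ be a left eigenvector of $Q$ for the eigenvalue $-s$. Steps (27) and (28) multiply $\phi^\top u^k$ by $1+\lambda_k(s+\beta_ks^2)$ and $(1-\beta_ks)^{-1}$, respectively. Both factors have modulus at least one. Hence $|\phi^\top F(u^k)|\ge|s|\,|\phi^\top u^0|$ for all $k$. ∎

The second family gives the lower bound. A deterministic method is given the dimensions, $X,Y,b$ and the problem constants. It accesses $f$ through values and $A$ through products with $A$ and $A^\top$. Its queries and its output are otherwise arbitrary.

**Theorem 4.1.** Let $L,D>0$ and $\kappa\ge3$, and let $N_f,N_A$ be nonnegative integers. Let $n=m$ be sufficiently large in terms of $\kappa,N_f,N_A$. For every deterministic method using at most $N_f$ values and $N_A$ products, there is a problem with the following properties.

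1. $X=R^n$, $Y=R^m$, $b=0$, $\|A\|\le1$, and $f$ is affine.
2. (A1)–(A3) hold with $H=\kappa$ and $\zeta=0$.
3. There is a KKT point $(x^*,0)$ with $\|x^*\|=D$.
4. The output $(x,y)$ satisfies
$$\|f(x)-A^\top y\|\ge\frac{LD}{6\big(1+\min\{N_f,\,6N_A/\kappa\}\big)}. \tag{29}$$

*Proof.* Put $q=\lfloor\kappa/3\rfloor\ge\kappa/6$ and $r=1+\min\{N_f,\lfloor N_A/q\rfloor\}$. By scaling, we may take $L=1$ and $D=\sqrt{3r}$.

*The basic problem.* Write $x=(x_1,\dots,x_r)$ with $x_j\in R^{3q}$. Let $A_0$ act on each block by $z\mapsto\frac12(z_i-z_{i+1})_{i<3q}$. Its nonzero singular values are $\sin(i\pi/(6q))$ for $1\le i<3q$, and they lie in $[1/\kappa,1]$. Its kernel consists of the vectors that are constant in each block.

Let $e_-$ and $e_+$ be the unit vectors of $R^{3q}$ with entries $q^{-1/2}$ on the first third and on the last third of the coordinates, respectively. Put $\gamma_0=1$, $\gamma_j=e_+^\top x_j$, and
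$$f_0(x)_j=\tfrac12(\gamma_j-\gamma_{j-1})\,e_-\qquad(1\le j\le r).$$
This mapping is 1-Lipschitz. On $\ker A_0$ we have $e_-^\top x_j=\gamma_j$. So for two points of $\ker A_0$, with $\theta_j=\gamma_j-\gamma_j'$ and $\theta_0=0$,
$$(f_0(x)-f_0(x'))^\top(x-x')=\tfrac12\sum_j(\theta_j-\theta_{j-1})\theta_j\ge0.$$

The vector $x^*$ with all entries $q^{-1/2}$ satisfies $A_0x^*=0$, $f_0(x^*)=0$ and $\|x^*\|=D$. For all $x,y$,
$$(x^*)^\top\big(f_0(x)-A_0^\top y\big)=\tfrac12(\gamma_r-1).$$
Thus $\gamma_r=0$ forces a residual of at least $1/(2D)=D/(6r)$.

*The flow of information.* Order the coordinates block by block. Let $\mathcal V_i$ be the span of the first $i$ primal coordinates. Let $\mathcal W_i$ be the span of the dual coordinates whose difference starts at one of these. Then:

- $A_0\mathcal V_i\subseteq\mathcal W_i$.
- $A_0^\top\mathcal W_i\subseteq\mathcal V_{i+1}$, and $A_0^\top\mathcal W_i\subseteq\mathcal V_i$ if $3q$ divides $i$.
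- If $j\ge0$ is least with $i\le3qj+2q$, and $j<r$, then $f_0(\mathcal V_i)\subseteq\mathcal V_{3qj+q}$.

Start with $i=0$. After each query, increase $i$ only as far as the corresponding inclusion requires, and call the coordinates of $\mathcal V_i$ and $\mathcal W_i$ released. The first coordinate of a block is released only by a value of $f$, at most one per value. A coordinate in the middle third of a block is released only by a product, at most one per product. Reaching the last third of block $r$ therefore takes at least $r$ values and $rq$ products. One of the two budgets is too small for this.

*Arbitrary queries.* Present the method with
$$f(x)=Uf_0(U^\top x),\qquad A=VA_0U^\top,$$
where $U$ and $V$ have orthonormal columns. This preserves properties 1–3, with solution $Ux^*$.

Choose each column when its coordinate is released, orthogonal to the earlier columns and to all queries made so far in that space, including the current one. Choose the remaining columns in the same way at the end, also orthogonal to the output. This is possible if $n=m\ge3qr+N_f+N_A+1$.

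Every query then has zero components along the columns not released before it. By the three inclusions, each answer depends only on columns already chosen, so all answers agree with the final problem. For the output, $U^\top x$ has $\gamma_r=0$. Hence its residual is at least $D/(6r)$, which proves (29). ∎

For $\varepsilon\le LD/12$, Theorem 4.1 shows that guaranteeing residual $\varepsilon$ in all dimensions requires
$$N_f\ge\frac{LD}{12\varepsilon},\qquad N_A\ge\frac{\kappa LD}{72\varepsilon},$$
even if the output is not asked to be feasible. If $f$ were monotone on all of $R^n$, the same data bounds would allow $O(LD/\varepsilon)$ calls of each kind, independently of $\kappa$, by applying [4] to (3) with $A$ multiplied by $L$. The factor $\kappa$ is therefore a real cost of assuming monotonicity only on $S$, and no dimension-free bound in terms of $L$, $\|A\|$ and $D$ alone is possible.

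Whether the logarithm in Theorem 3.1 can be removed remains open. Unlike the convergence theorem of [1], our analysis requires Lipschitz continuity, and its absolute constants have not been optimized.
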